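# Eigenvalue degeneracy to all orders for one-dimensional Fokker–Planck operators with a polynomial potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a real polynomial of even degree at least four, with positive leading coefficient and nondegenerate real critical points. We consider the eigenvalues of the Fokker–Planck operator with potential $f$ that have a nonzero limit as the noise coefficient $\varepsilon$ tends to zero. We determine when two of them differ by less than every power of $\varepsilon$. This requires a reflection symmetry of $f$. The two eigenvalues must also come from mirror-image critical points, with one exception: the symmetric quartic double well, where triplets occur. Every other gap has exact order $\varepsilon^{2m}$, with $m$ bounded in terms of the degree. We also prove that the asymptotic expansion of each of these eigenvalues diverges.

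**Key Words:** Fokker–Planck operator, asymptotic eigenvalue degeneracy, complex WKB method.

## §1. Introduction

In a singular perturbation problem distinct eigenvalues often have the same limit. The familiar example is the symmetric double well of quantum mechanics, whose levels merge in pairs at an exponential rate [3]. In this paper we ask whether, for a diffusion in a polynomial potential, such rapid merging can occur without a symmetry to cause it.

Let us consider the equation $dx=-f'(x)\,dt+\varepsilon\,dw$, on which the global optimization method of Aluffi-Pentini, Parisi and Zirilli [1] is based. Its Fokker–Planck operator is

$$L_\varepsilon\rho=\frac{\varepsilon^2}{2}\rho''+(f'\rho)'.\tag{1.1}$$

We assume throughout:

**(H)** $f$ is a real polynomial of even degree $D=d+1\ge4$, with positive leading coefficient, and its real critical points are nondegenerate.

Let $0=\lambda_0<\lambda_1(\varepsilon)<\dots$ be the eigenvalues of $-L_\varepsilon$ in $L^2(e^{2f/\varepsilon^2}dx)$. Those that tend to zero, one for each minimizer, are well understood [4], [5]. We study the others, which we call *excited*.

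Their limits were found for quartic double wells by Angeletti, Castagnari and Zirilli [2], in an appendix of [1]. Each limit has multiplicity one or three. Triplets occur for the symmetric quartic, and also for an asymmetric quartic when the distances between its critical points are commensurable. One member of each triplet comes from the maximizer of $f$, which no symmetry relates to the minimizers. The rate at which the triplets close is not studied in [2].

For the symmetric quartic, the three perturbation series are known to coincide. This was pointed out by Dunne, Sulejmanpasic and Ünsal [9, eq. (41)], building on [8]; see also [10]. These works concern particular potentials, and we know of no converse.

Inverse results such as [12] recover a potential from all its eigenvalues in an energy interval. For smooth potentials, even agreement of whole spectra modulo $O(\varepsilon^\infty)$ does not imply congruence [13]. Here $O(\varepsilon^\infty)$ means smaller than every power of $\varepsilon$.

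We show that under (H) a single coincidence is already rigid.

- If two excited eigenvalues differ by $O(\varepsilon^\infty)$, then $f$ is symmetric about some point.
- The two eigenvalues then come from mirror-image critical points, unless $f$ is a symmetric quartic double well. So the example of [2] is the only one in which three excited eigenvalues agree to all orders.
- All other gaps between excited eigenvalues have exact order $\varepsilon^{2m}$, with $m$ bounded in terms of $D$.
- The expansion of every excited eigenvalue diverges. For the symmetric quartic this is stated in [9].

The proof turns the coincidence of two series into an analytic curve on which two boundary problems in the complex plane share an eigenvalue. This curve must contain arbitrarily large eigenvalues, and their asymptotics restrict the coefficients of $f$.

Several tools are borrowed. Scaling and continuation of eigenvalues in a parameter go back to [14]; see also [15]. The summation of WKB series and their expression by cross ratios belong to the exact WKB method [16], [17], [18]. Large eigenvalues are treated along the lines of Sibuya [19] and Shin [20], but we need more terms than they give. The joint use of the first two nontrivial WKB orders is analogous to [12].

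In §2 we describe the perturbation series and settle the quartic case. In §3 we introduce the complex boundary problems, and in §4 we construct the curve. In §5 we study large eigenvalues. The main theorems are proved in §6, and §7 contains some conclusions.

## §2. The perturbation series

Put $b=f'$ and $h=\varepsilon^2$. The substitution $\rho=e^{-f/h}\psi$ turns $-L_\varepsilon\rho=\lambda\rho$ into

$$h^2\psi''=(b^2-hb'-2h\lambda)\psi .\tag{2.1}$$

The function $S=h\psi'/\psi$ satisfies

$$hS'+S^2=b^2-hb'-2h\lambda .\tag{2.2}$$

This equation has two formal solutions $S^\pm=\pm b+O(h)$ with rational coefficients. In both, the coefficient of $h^m$ has a pole of order at most $2m-1$ at a simple zero of $b$. We have $S^-=-b+h\sum_{m\ge0}h^mw_m$, where

$$w_0=\lambda/b,\qquad 2b\,w_{m+1}=w_m'+\sum_{r=0}^m w_rw_{m-r}.\tag{2.3}$$

Subtracting the equations for $S^+$ and $S^-$ gives

$$S^++S^-=-h\Delta'/\Delta,\qquad \Delta=S^+-S^-.\tag{2.4}$$

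For a real critical point $p$ define

$$\nu_p(\lambda,h)=h^{-1}\operatorname{Res}_pS^-=\frac{\lambda}{b'(p)}+\frac{h\lambda^2}{2}\operatorname{Res}_pb^{-3}+O(h^2).\tag{2.5}$$

By (2.4), $h^{-1}\operatorname{Res}_pS^+=-\nu_p-1$.

A *level* is a pair $(p,n)$, where $n$ is an integer with $n\ge0$ if $b'(p)>0$ and $n\le-1$ if $b'(p)<0$. The level is *excited* if $n\neq0$. Let $\Lambda_{p,n}(h)=nb'(p)+O(h)$ be the formal power series that solves $\nu_p(\Lambda_{p,n},h)=n$. The following is a form of the Bohr–Sommerfeld rule.

**Proposition 2.1.** The series $\Lambda_{p,n}$, one for each level, listed in increasing lexicographic order, are the asymptotic expansions of $\lambda_0,\lambda_1,\dots$.

*Proof:* By the harmonic approximation [6], [7], the limits of the $\lambda_k$ are the numbers $nb'(p)$, one for each level.

Put $a=b'(p)$ and $x=p+h^{1/2}y$. For each $k\ge0$, Rayleigh–Schrödinger theory gives a formal eigenvalue $\lambda$ and a formal solution $e^{-|a|y^2/2}\sum_m h^{m/2}P_m(y)$ of (2.1). The $P_m$ are polynomials and $\deg P_0=k$.

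Expand the logarithmic $y$-derivative of this solution at $y=\infty$. It lies in $\mathbb C((1/y))[[h^{1/2}]]$, its term of order zero in $h$ is $-|a|y+O(1/y)$, and its coefficient of $1/y$ is $k$.

Now expand $h^{-1/2}S^-$ at $p$ if $a>0$, or $h^{-1/2}S^+$ if $a<0$. By the bound on the poles, this series lies in the same ring and begins in the same way. It also solves the same Riccati equation. The two series coincide, since the lowest term $q$ of their difference would satisfy $q'=(2|a|y+O(1/y))q$, which is impossible in $\mathbb C((1/y))$. Hence $\nu_p=k$ if $a>0$, and $-\nu_p-1=k$ if $a<0$. The formal eigenvalues are therefore the $\Lambda_{p,n}$.

Cutting off the formal solutions gives quasimodes with error $O(h^\infty)$. Distinct levels with the same series belong to distinct points, so their quasimodes have disjoint supports. The spectral theorem and the count of the limits finish the proof. ∎

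If $f$ is symmetric about $x_0$, then (2.3) gives $\nu_p=\nu_{2x_0-p}$. So mirror-image levels have the same series.

**Proposition 2.2.** Let $f'=4a(x-p_1)(x-p_2)(x-p_3)$, with $a>0$, $u=p_2-p_1>0$ and $v=p_3-p_2>0$.

(i) If $u=v$, then $\Lambda_{p_1,n}=\Lambda_{p_3,n}=\Lambda_{p_2,-2n}$ for $n\ge1$.

(ii) If two levels $(p,n)$, $(q,n')$ have the same limit $\lambda$, then

$$\Lambda_{p,n}-\Lambda_{q,n'}=-\tfrac12K\lambda^2(p-q)\,h+O(h^2),\qquad K=\frac{3(u^3-v^3)(2u+v)(u+2v)}{16a^2u^4v^4(u+v)^4}.$$

*Proof:* By (2.3), $w_m=O(x^{-3})$ at infinity. Hence $\nu_{p_1}+\nu_{p_2}+\nu_{p_3}=0$; compare the sum rule in [11]. Together with symmetry this gives (i).

By (2.5), $\Lambda_{p,n}=\lambda-\frac12\kappa_p\lambda^2h+O(h^2)$, where $\kappa_p$ is the value of $(3b''^2-b'b''')/(2b'^4)$ at $p$. Substituting the three roots gives $\kappa_{p_2}-\kappa_{p_1}=Ku$ and $\kappa_{p_3}-\kappa_{p_2}=Kv$. ∎

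Thus the triplets of an asymmetric quartic split at order $\varepsilon^2$, and to that order each triplet is a scaled copy of $\{p_1,p_2,p_3\}$.

## §3. The boundary problems in the complex plane

We may translate $x$, add a constant to $f$, and multiply $f,h,\lambda$ by a common positive number. So we assume from now on that

$$f(0)=0,\qquad b(x)=x^d+\sum_{r=2}^d\beta_rx^{d-r}.$$

Then $f$ is symmetric about some point if and only if it is even.

The substitution

$$X=\sigma x,\qquad h=\sigma^{-D},\qquad E=2\lambda\sigma^{d-1}\tag{3.1}$$

turns (2.1) into

$$\psi''=(B^2-B'-E)\psi,\qquad B(X;\sigma)=X^d+\sum_{r=2}^d\beta_r\sigma^rX^{d-r}.\tag{3.2}$$

We consider (3.2) for all $(\sigma,E)\in\mathbb C^2$. Put $F=\int_0^XB$ and $\omega=e^{i\pi/D}$.

By Sibuya's theorem [19, Theorem 6.1], for each $l\in\mathbb Z/2D$ there is a solution $y_l$, entire in $(X,\sigma,E)$, with

$$y_l\sim e^{-F}\quad(l\text{ even}),\qquad y_l\sim e^{F}/(2X^d)\quad(l\text{ odd}).$$

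These asymptotics may be differentiated. They hold in closed subsectors of $|\arg X-l\pi/D|<3\pi/2D$, locally uniformly in $(\sigma,E)$. Any solution that decays along a curve going to infinity in a closed subsector of $|\arg X-l\pi/D|<\pi/2D$ is a multiple of $y_l$.

Let $W_{jk}=y_jy_k'-y_j'y_k$. Then $W_{l,l+1}=(-1)^l$.

A *chord* is a pair $c=\{j,k\}$ of distinct indices of the same parity. We put

$$Z_c=\{(\sigma,E):W_{jk}=0\},\qquad c+l=\{j+l,k+l\}.$$

The change of variable $X\mapsto\omega^2X$ shows that $\mathcal R(\sigma,E)=(\omega^2\sigma,\omega^{-4}E)$ maps $Z_c$ onto $Z_{c+2}$.

**Lemma 3.1.** There is a $C>0$ such that $Z_c$ has no point at which $\omega^{j+k}E$ is real and at least $C(1+|\sigma|)^{2d}$.

*Proof:* Let $\psi$ be a nonzero multiple of $y_l$ and put $\phi(t)=\psi(\omega^lt)$. Integration by parts gives

$$-\omega^l\psi'(0)\overline{\psi(0)}=\int_0^\infty\Big(|\phi'|^2+(t^{2d}+R_l-\omega^{2l}E)|\phi|^2\Big)dt,\tag{3.3}$$

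where $R_l=\omega^{2l}(B^2-B')(\omega^lt)-t^{2d}$. For every $\eta>0$ we have $|R_l|\le\eta t^{2d}+C_\eta(1+|\sigma|)^{2d}$.

At a point of $Z_c$ the same $\psi$ serves for $l=j$ and $l=k$. Take $j<k<j+2D$, and put $\mu=(j+k)/2$ and $\vartheta=(k-j)\pi/2D\in(0,\pi)$. Multiply (3.3) by $\omega^{\mu-l}$. The left side is then the same for both values of $l$.

If $\omega^{j+k}E>0$, the imaginary part of the right side is

$$\pm\sin\vartheta\int\big(|\phi'|^2+(t^{2d}+|E|)|\phi|^2\big)+O\Big(\int|R_l||\phi|^2\Big),$$

with $+$ for $l=j$ and $-$ for $l=k$. For small $\eta$ and large $C$ these two numbers have opposite signs, which is a contradiction. ∎

In particular $Z_c$ is an analytic curve.

**Lemma 3.2.** (i) If $(0,E)\in Z_{c+2l}$ for all $l$, then $E=0$.

(ii) The only possible irreducible component of $Z_c$ through $(0,0)$ is the line $E=0$.

*Proof:* (i) Suppose $E=s^2\ne0$. For $\sigma=0$, (3.3) reads

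$$-\frac{\psi'(0)\overline{\psi(0)}}{s}=\frac1{\omega^ls}\int_0^\infty|\phi'+(-1)^lt^d\phi|^2-\omega^ls\int_0^\infty|\phi|^2 .$$

So $\operatorname{Im}\big(y_l'(0)\overline{y_l(0)}/s\big)$ has the same sign, possibly zero, as $\operatorname{Im}(\omega^ls)$.

By hypothesis this sign is unchanged by $l\mapsto l+k-j$, for all $l\equiv j \pmod 2$. The numbers $\omega^ls$ in an orbit of this shift have sum zero, so they are all real. Then $\omega^js$ and $\omega^{j+2}s$ are both real. This is impossible for $D\ge4$.

(ii) Let $C_0=\int_0^\infty e^{-2t^D/D}dt$. For odd $l$ and $E=0$ we have $y_l=e^{-F}\int_{\omega^l\infty}^Xe^{2F}$. So for an odd chord, $W_{jk}(0,0)=C_0(\omega^k-\omega^j)\neq0$.

For even $l$ and $E=0$ we have $y_l=e^{-F}$, so $Z_c$ contains the line $E=0$. Moreover $\big(e^{-F}(y_l'+By_l)\big)'=-Ee^{-F}y_l$. At $\sigma=0$ this gives $y_l'(0)=C_0\omega^lE+o(E)$. Hence $\partial_EW_{jk}(0,0)=C_0(\omega^k-\omega^j)\ne0$, and near the origin $Z_c$ is this line. ∎

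We call an irreducible component $\Gamma$ of $Z_c$ *proper* if $E$ is bounded on $\Gamma\cap\{|\sigma|\le R\}$ for every $R$.

**Lemma 3.3.** A proper component is an algebraic curve and meets the line $\sigma=0$.

*Proof:* It is a finite branched covering of the $\sigma$-plane, with sheets $E_m(\sigma)$ whose symmetric functions are entire. By Lemma 3.1 the principal values

$$\Phi_m=\Big(1-\frac{\omega^{j+k}E_m}{C(1+2R)^{2d}}\Big)^{1/4}$$

are defined for $|\sigma|<2R$, and $|\arg\Phi_m|<\pi/4$. Their sum is holomorphic. Harnack's inequality for its real part bounds each $|\Phi_m|$ on $|\sigma|\le R$, uniformly in $R\ge1$. Thus $E_m=O(|\sigma|^{2d})$ at infinity, and the symmetric functions are polynomials. ∎

## §4. From a perturbation series to an analytic curve

Fix $\theta$ such that no two distinct critical values of $f$, real or complex, lie on a line of direction $e^{i\theta}$.

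Let $p$ be a real critical point. Each of the half-lines $f(p)\pm e^{i\theta}\mathbb R_+$ has two lifts by $f$ that start at $p$. Number the four lifts $\gamma_1,\dots,\gamma_4$ counterclockwise, with $\gamma_1,\gamma_3$ belonging to the sign $+$.

The curve $\gamma_a$ goes to infinity in a direction $(\theta+l_a\pi)/D$, where $l_1,l_3$ are even and $l_2,l_4$ are odd. The $l_a$ are distinct, because near infinity the $D$ lifts of a half-line have distinct directions. We obtain two chords

$$c_p^+=\{l_1,l_3\},\qquad c_p^-=\{l_2,l_4\}.$$

**Lemma 4.1.** If $p\ne q$, the chords of $p$ are different from those of $q$.

*Proof:* By parity it suffices to compare chords of the same sign. Suppose $c_q^+=c_p^+$. The curve $\gamma_2\cup\gamma_4$ of $p$ separates the two directions of $c_p^+$, so it meets the curve $\gamma_1\cup\gamma_3$ of $q$. At a common point,

$$f\in(f(p)-e^{i\theta}[0,\infty))\cap(f(q)+e^{i\theta}[0,\infty)).$$

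By the choice of $\theta$ this value equals both $f(p)$ and $f(q)$, so the point is both $p$ and $q$. The other sign is treated in the same way. ∎

Let $\Sigma=\{0<|h|<h_0,\ |\arg h-\theta|<\pi/2+\delta\}$, and take $\arg\sigma=-\arg h/D$ in (3.1). An asymptotic expansion in $\Sigma$ is called *Gevrey* if the remainder after $M$ terms is at most $C^{M+1}M!\,|h|^M$, uniformly in any parameters.

We use the following standard facts [21]. Gevrey expansions are preserved by products, by exponentials, by division by a function whose leading term is bounded away from zero, and by integration or holomorphic differentiation in parameters. A holomorphic function in $\Sigma$ is determined by its Gevrey expansion (Watson's lemma).

**Lemma 4.2.** For $\lambda$ in a given disc and small $\delta,h_0$, the function

$$G_p(\lambda,h)=\frac{W_{l_1l_3}W_{l_2l_4}}{W_{l_2l_3}W_{l_4l_1}}$$

is holomorphic and has the Gevrey expansion $e^{2\pi i\nu_p}-1$ in $\Sigma$.

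*Proof:* Fix $a$ and put $\zeta=\pm2(f-f(p))$. Here and below the upper sign is for $a=1,3$.

Take the small loop $|\zeta|=\varrho$ around $p$, and cut it at the four points $x_1,\dots,x_4$ where $\zeta e^{-i\theta}$ is purely imaginary. Let $I_a$ be the arc from $x_{a-1}$ to $x_a$, which crosses $\gamma_a$. Put

$$\mathcal C=\{|\arg t-\theta|\le2\delta\}\cup\{0\},\qquad \Omega=\zeta(I_a)+\mathcal C.$$

For small $\varrho,\delta$, the convex set $\{|\zeta|<2\varrho\}+\mathcal C$ contains no critical value of $\zeta$ except $0$. After it is slit along $-e^{i\theta}[0,\infty)$, it carries the inverse branch $x(\zeta)$ that contains $\gamma_a$. On the $\varrho/2$-neighbourhood of $\Omega$, $|b|$ is bounded away from zero.

The substitution $S=\mp b(1-2hv)$ turns (2.2) into

$$v=e_0+h(v_\zeta+e_1v+v^2),\qquad e_0=\frac{2\lambda+(1\mp1)b'}{4b^2},\quad e_1=\pm\frac{b'}{2b^2}.\tag{4.1}$$

The functions $e_0,e_1$ are bounded on that neighbourhood. The formal solution has $v_0=e_0$ and $v_{m+1}=v_m'+e_1v_m+\sum_r v_rv_{m-r}$.

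Let $\|g\|_m$ be the supremum of $|g|$ times the $m$-th power of the distance to the boundary, the distance being capped at $1$. Nagumo's inequality $\|g'\|_{m+1}\le e(m+1)\|g\|_m$ and induction give $\|v_m\|_m\le C^{m+1}m!$.

We now work on the $\varrho/4$-neighbourhood of $\Omega$, which is stable under addition of $\mathcal C$. For small $\eta$, the sum $\tilde v=\sum_{m\le\eta/|h|}h^mv_m$ is bounded there and satisfies (4.1) up to $O(e^{-\eta'/|h|})$, with $\eta'>0$.

Given $h\in\Sigma$, choose $\phi$ with $|\phi-\theta|\le2\delta$ and $|\phi-\arg h|\le\pi/2-\delta$. The operator

$$g\mapsto h^{-1}\int_0^{e^{i\phi}\infty}e^{-t/h}g(\zeta+t)\,dt$$

inverts $1-h\partial_\zeta$ on bounded holomorphic functions, with norm at most $1/\sin\delta$. The contraction principle gives an exact solution $v=\tilde v+O(e^{-\eta'/|h|})$. So $v$ has the Gevrey expansion $\sum h^mv_m$.

The corresponding solution $\exp(-\zeta/2h+\int v\,d\zeta)$ of (2.1) decays as $\zeta\to e^{i\phi}\infty$. On this path $\arg X\to(l_a\pi+\phi-\arg h)/D$, so the solution is a multiple of $y_{l_a}$. Therefore $S_a=h\,\partial_x\log y_{l_a}$ has the Gevrey expansion $S^\mp$ on $I_a$.

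Evaluating $W_{l_al_{a+1}}$ at $x_a$ shows that it is not zero, and that

$$\frac{W_{l_1l_2}W_{l_3l_4}}{W_{l_2l_3}W_{l_4l_1}}=\frac{(S_2-S_1)(x_1)\,(S_4-S_3)(x_3)}{(S_2-S_3)(x_2)\,(S_4-S_1)(x_4)}\exp\Big(\frac1h\sum_a(-1)^{a-1}\!\int_{I_a}S_a\,dx\Big).$$

The term of order $1/h$ in the exponent is $-h^{-1}\oint b\,dx=0$. By (2.4), the right side has the Gevrey expansion $\exp(h^{-1}\oint S^-dx)=e^{2\pi i\nu_p}$. By the Plücker identity, the left side is $1+G_p$. ∎

**Proposition 4.3.** Let $(p,n)$ be an excited level. There are a chord $c$ of $p$ and an irreducible component $\Gamma$ of $Z_c$ with the following properties.

(i) If $\Lambda_{q,n'}=\Lambda_{p,n}$, then $\Gamma\subset Z_{c'}$ for a chord $c'$ of $q$.

(ii) If $\Lambda_{p,n}$ converges, then $\Gamma\subset Z_{c+2l}$ for all $l$.

(iii) $\Gamma$ is not proper.

*Proof:* The leading term $e^{2\pi i\lambda/b'(p)}-1$ of $G_p$ has a simple zero at $nb'(p)$. For small $h$, $G_p$ therefore has a unique zero near this point, namely

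$$\lambda_p(h)=\frac1{2\pi i}\oint\lambda\,\frac{\partial_\lambda G_p}{G_p}\,d\lambda .$$

It is holomorphic in $\Sigma$ and has the Gevrey expansion $\Lambda_{p,n}$.

On the graph $E=2\sigma^{d-1}\lambda_p(\sigma^{-D})$, one of the two factors in the numerator of $G_p$ vanishes identically. This defines $c$, and we let $\Gamma$ be the component of $Z_c$ that contains the graph.

(i) By Watson's lemma $\lambda_q=\lambda_p$. So the graph lies in some $Z_{c'}$, and by irreducibility so does $\Gamma$.

(ii) By Watson's lemma $\lambda_p$ is the sum of the series. Hence $\Gamma$ contains the graph of $2\sigma^{d-1}\Lambda_{p,n}(\sigma^{-D})$ over all large $|\sigma|$. This graph is invariant under $\mathcal R$, so $\mathcal R\Gamma=\Gamma$.

(iii) Suppose $\Gamma$ is proper. By Lemma 3.3, $\lambda_p$ is an algebraic function of $\sigma$. Its Puiseux series at infinity converges and must coincide with its asymptotic expansion. So (ii) applies.

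By Lemma 3.3, $\Gamma$ contains a point $(0,E)$. By Lemma 3.2, $E=0$ and $\Gamma$ is the line $E=0$. This contradicts $nb'(p)\neq0$. ∎

## §5. The basic estimates for large $E$

In this section $\sigma$ stays in an arbitrary fixed disc, and all estimates are uniform in $\sigma$.

Write a chord as $c=\{j,k\}$ with $2\le k-j\le D$. Put

$$\mu=\frac{j+k}2,\qquad \alpha=\frac{(k-j-1)\pi}{2d}.$$

We introduce the variables

$$E=-\omega^{-2\mu}z^2\quad(|\arg z|\le\pi/2),\qquad \xi=z^{1/d},\qquad T=\xi^D,\qquad \tau=\omega^{-\mu}\sigma/\xi .$$

With $B=B(t;\tau)$ and $\tau$ small, define

$$g_0(\tau)=\int_0^\infty\big(\sqrt{1+B^2}-B\big)dt,\qquad g_2(\tau)=-\frac18\int_0^\infty\frac{B'^2\,dt}{(1+B^2)^{5/2}} .$$

Write $g_m=\sum_rg_{m,r}\tau^r$, and note that $g_{0,0}>0$.

Fix $\varphi_0\in[-\pi/2,\pi/2]$, and let $z\to\infty$ with $|\arg z-\varphi_0|<\delta$, where $\delta$ is small. The *sign* of an index $l$ is the sign of $\cos(\varphi_0+(l-\mu)\pi/D)$. We call $l$ *critical* if this cosine is zero.

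For noncritical $l$, let $z_l=\pm\omega^{l-\mu}z$, with the sign of $l$, so that $\operatorname{Re}z_l>0$. Put

$$\xi_l=z_l^{1/d},\qquad \tau_l=\omega^{-l}\sigma/\xi_l,\qquad A_l=y_l(0),\qquad a_l=y_l'(0)/y_l(0).$$

**Lemma 5.1.** For noncritical $l$ we have $a_l\sim\mp\omega^{-\mu}z$ and $A_l=\Pi_l\,e^{\mathcal A_l}$, where $\mathcal A_l$ is holomorphic and

$$\mathcal A_l\sim\sum_{m\ge0,\ m\neq1}\xi_l^{(1-m)D}g_m(\tau_l).$$

The factor $\Pi_l$ depends on $l$ only through its sign and parity, and $\log|\Pi_l|=O(\log|z|)$. For $m\ge3$ the $g_m$ are holomorphic near $0$ and may depend on the parity of $l$.

*Proof:* Let $\phi(t)=y_l(\omega^lt)$, $B_l=B(t;\omega^{-l}\sigma)$ and $\varsigma=(-1)^l$. Then $U=-\phi'/\phi$ satisfies

$$U^2-U'=B_l^2+z_l^2-\varsigma B_l'.$$

Its WKB terms are

$$U_0=\sqrt{B_l^2+z_l^2},\qquad U_1=\frac{U_0'-\varsigma B_l'}{2U_0},\qquad 2U_0U_{m+1}=U_m'-\sum_{r=1}^mU_rU_{m+1-r}\quad(m\ge1).$$

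Put $\langle t\rangle=t+|\xi|$. For $t\ge0$ we have $\operatorname{Re}U_0\ge\eta\langle t\rangle^d$ and $U_m=O(\langle t\rangle^{d-mD})$. For $M\ge2$, the sum $\tilde U=\sum_{m<M}U_m$ satisfies the equation with a residual $R=O(\langle t\rangle^{2d-MD})$. The equation

$$v(t)=-\int_t^\infty\exp\Big(-2\int_t^{s}\tilde U\Big)(v^2+R)(s)\,ds$$

is solved by contraction, with $v=O(\langle t\rangle^{d-MD})$. Then $\exp(-\int(\tilde U+v))$ is a decaying solution, so $U=\tilde U+v$. This gives the estimate of $a_l$.

Next, $A_l=\lim_{t\to\infty}\phi(t)\exp\int_0^tU$. We have

$$U_1=\tfrac12\big(\log U_0-\varsigma\log(B_l+U_0)\big)',\qquad U_2=\Big(\frac{U_1}{2U_0}\Big)'-\frac{z_l^2B_l'^2}{8U_0^5}.$$

We collect in $\Pi_l$ the normalization of $y_l$ and the contributions of these two total derivatives. Thus $\Pi_l$ is the value at $t=0$ of $e^{-U_1/2U_0}$ times

$$\Big(\frac{B_l+U_0}{2U_0}\Big)^{1/2}\quad(l\text{ even}),\qquad -\omega^l\big(2U_0(B_l+U_0)\big)^{-1/2}\quad(l\text{ odd}).$$

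It is a function of $\varsigma$, $\omega^l/z_l$, $B_l(0)/z_l$ and $B_l'(0)/z_l^2$. Each of these depends only on the sign and parity of $l$, because $B_l(0)=\varsigma\omega^lB(0)$ and $B_l'(0)=\varsigma\omega^{2l}B'(0)$.

In the remaining integrals, substitute $t=\xi_lt'$ and rotate the contour back to the positive axis. This gives the stated expansion. ∎

**Proposition 5.2.** (i) As $E\to\infty$ on $Z_c$, $\arg z\to0$.

(ii) For $|z|$ large and $|\arg z|$ small, $Z_c$ is the set where a certain holomorphic function $N(\sigma,\xi)$ takes integer values. This function has an expansion

$$N\sim TN_0(\tau)+T^{-1}N_2(\tau)+T^{-2}N_3(\tau)+\cdots,$$

and for $m=0,2$

$$N_m(\tau)=\frac2\pi\sum_{r\ge0}g_{m,r}\,\sin(\kappa\alpha)\cos\frac{\kappa\pi}{2d}\;\tau^r,\qquad\kappa=1-m-r.\tag{5.1}$$

*Proof:* Let $\varphi_l=\arg z_l$. By Lemma 5.1,

$$\log|A_l|=g_{0,0}|T|\big(\cos(D\varphi_l/d)+o(1)\big).$$

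Suppose $l$ and $l+1$ have the same sign. Then

$$a_{l+1}-a_l=\frac{(-1)^l}{A_lA_{l+1}},\qquad \log|A_lA_{l+1}|=2g_{0,0}|T|\Big(\cos\frac{\pi}{2d}\,\cos\frac{D\bar\varphi_l}{d}+o(1)\Big),\tag{5.2}$$

where $\bar\varphi_l=\varphi_l+\pi/2D$ satisfies $|D\bar\varphi_l/d|<\pi/2$.

Indices of one sign are consecutive modulo $2D$. So $a_l-a_{l'}=O(e^{-\eta|T|})$ when $l,l'$ have the same sign, with $\eta>0$ independent of small $\delta$. When they have opposite signs, $|a_l-a_{l'}|\asymp|z|$. In both cases $W_{ll'}=A_lA_{l'}(a_{l'}-a_l)$.

If $l$ is critical, its two neighbours have opposite signs. Hence $W_{l-1,l+1}\ne0$, and $y_l$ is a nonzero multiple of $y_{l+1}-y_{l-1}$. For any neighbour $l'$ of a critical index, $|\varphi_{l'}|$ is within $\delta$ of $\pi/2-\pi/D$. So the corresponding $|A_{l'}|$ agree up to factors $e^{C\delta|T|}$. We take $\delta$ so small that these factors are negligible against $e^{\eta|T|}$.

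There are four cases.

*Case 1: $j,k$ have opposite signs.* Then $W_{jk}\neq0$.

*Case 2: exactly one of them, say $j$, is critical.* Then $W_{jk}$ is a nonzero multiple of

$$A_{j+1}(a_k-a_{j+1})-A_{j-1}(a_k-a_{j-1}).$$

One bracket has size $|z|$ and the other is exponentially small. So $W_{jk}\ne0$.

*Case 3: $j,k$ have the same sign.* Then all $l\in[j,k]$ are positive, and $\varphi_l=\arg z+(l-\mu)\pi/D$. Summing (5.2) gives

$$a_k-a_j=\sum_{l=j}^{k-1}\frac{(-1)^l}{A_lA_{l+1}}.$$

The terms grow exponentially with $|\bar\varphi_l|$. If $\varphi_0\ne0$, one end term dominates and $W_{jk}\neq0$.

If $\varphi_0=0$, the two end terms dominate all the others, and they carry opposite signs $(-1)^l$. So $W_{jk}=0$ if and only if

$$A_{k-1}A_k/(A_jA_{j+1})=1+\mathcal E,$$

where $\mathcal E$ is holomorphic and exponentially small. The factors $\Pi_l$ cancel, and we take

$$2\pi iN=\mathcal A_k+\mathcal A_{k-1}-\mathcal A_{j+1}-\mathcal A_j-\log(1+\mathcal E).$$

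For positive $l$ we have $\xi_l^{(1-m)D}\tau_l^r=T^{1-m}\tau^re^{i\pi\kappa(l-\mu)/d}$. The signed sum of the four exponentials is $4i\sin(\kappa\alpha)\cos(\kappa\pi/2d)$. This gives (5.1).

*Case 4: both are critical.* Then $k-j=D$, $\varphi_0=0$ and $\alpha=\pi/2$. Expand the Wronskian of $y_{j+1}-y_{j-1}$ and $y_{k+1}-y_{k-1}$. The terms $W_{j+1,k-1}$ and $W_{j-1,k+1}$ are exponentially smaller than the other two. So $W_{jk}=0$ if and only if

$$A_{j-1}A_{k-1}/(A_{j+1}A_{k+1})=1+\mathcal E,$$

with $\mathcal E$ as before. The $\Pi_l$ cancel again, and we define $N$ in the same way.

Here $\xi_{k+1}=\xi_{j+1}$, $\tau_{k+1}=-\tau_{j+1}$, $\xi_{j-1}=\xi_{k-1}$ and $\tau_{j-1}=-\tau_{k-1}$. So in $2\pi iN$ the term $g_{m,r}T^{1-m}\tau^r$ receives the factor

$$2i\,(1+(-1)^r)\sin\frac{\kappa(d-1)\pi}{2d}.$$

For even $m$ this equals $4i\sin(\kappa\pi/2)\cos(\kappa\pi/2d)$, which gives (5.1) again.

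For $\varphi_0=0$ we are in Case 3 or Case 4, so (ii) is proved. For $\varphi_0\neq0$ there are no large zeros, and (i) follows by compactness. ∎

**Proposition 5.3.** Let $\Gamma$ be a component of $Z_c$ that is not proper, and suppose $\Gamma\subset Z_{c'}$, where $c'=\{j',k'\}$. Then $\omega^{j+k}=\omega^{j'+k'}$.

If $c'\ne c$, there is moreover an odd multiple $\alpha'\in(0,\pi)$ of $\pi/2d$, different from $\alpha$, with the following properties. First, $\alpha+\alpha'=\pi$ implies $c'=c+D$. Second, the function

$$\chi(\kappa)=\frac{\sin\kappa\alpha}{\sin\alpha}-\frac{\sin\kappa\alpha'}{\sin\alpha'}$$

satisfies, for all $r\ge0$,

$$g_{0,r}\cos\frac{(r-1)\pi}{2d}\,\chi(r-1)=0,\qquad g_{2,r}\cos\frac{(r+1)\pi}{2d}\,\chi(r+1)=0.\tag{5.3}$$

*Proof:* There are points of $\Gamma$ with $|\sigma|\le R$ and $E\to\infty$. Proposition 5.2(i), applied to both chords, gives the first assertion. So $\mu'\equiv\mu\pmod D$, and both chords have the same variables $\xi,T$.

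Let $\alpha''$ be the angle associated with $c'$. If $\mu'\equiv\mu\pmod{2D}$, put $\alpha'=\alpha''$. Otherwise the variable $\tau$ of $c'$ is the negative of that of $c$, and we put $\alpha'=\pi-\alpha''$. In both cases the function $\tilde N$ of $c'$ satisfies (5.1) with $\alpha'$ in place of $\alpha$, in the variable $\tau$ of $c$.

Since $\alpha,\alpha''\le\pi/2$, the equality $\alpha'=\alpha$ would give $c'=c$. For the same reason $\alpha+\alpha'=\pi$ gives $c'=c+D$.

We have $N=N_0(0)T(1+o(1))$ with $N_0(0)>0$, uniformly for $|\sigma|<R+1$. By Rouché's theorem, for each large integer $n$ the set $N=n$ is a holomorphic graph $\xi=\xi_n(\sigma)$ over this disc. Near each of its points $Z_c$ coincides with this graph. Infinitely many of these graphs meet $\Gamma$, and so are contained in $\Gamma$.

On each such graph $\tilde N$ is an integer, hence constant. Therefore the Jacobian of $(N,\tilde N)$ with respect to $(\sigma,\xi)$ vanishes there.

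By Cauchy's estimates, this Jacobian has an asymptotic expansion in descending powers of $\xi$, with coefficients polynomial in $\sigma$. For each $\sigma$ it vanishes along a sequence $\xi\to\infty$, so the expansion is identically zero.

Distinct monomials $T^{1-m}\tau^r$ are distinct monomials in $(\sigma,\xi)$. Hence, as formal series in $T^{-1}$ and $\tau$,

$$\partial_TN\,\partial_\tau\tilde N-\partial_\tau N\,\partial_T\tilde N=0.$$

The coefficient of $T$ shows that $\tilde N_0/N_0$ is constant. Its value at $\tau=0$ is $\varrho=\sin\alpha'/\sin\alpha$.

Now replace $\tilde N$ by $\tilde N-\varrho N$. The coefficient of $T^{-1}$ shows that $N_0(\tilde N_2-\varrho N_2)$ is constant. By (5.1) it vanishes at $\tau=0$. Thus $\tilde N_m=\varrho N_m$ for $m=0,2$, which is (5.3). ∎

## §6. The degeneracy to all orders

**Lemma 6.1.** Let $\alpha\neq\alpha'$ be odd multiples of $\pi/2d$ in $(0,\pi)$ that satisfy (5.3). Then $f$ is even. If moreover $\alpha+\alpha'\neq\pi$, then $d=3$.

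*Proof:* Give $\beta_r$ the weight $r$. Then $g_{m,r}$ is a homogeneous polynomial of weight $r$ in $\beta_2,\dots,\beta_d$.

For $2\le r\le d$, the coefficients of $\beta_r$ in $g_{0,r}$ and in $g_{2,r}$ are, respectively,

$$\int_0^\infty\Big(\frac{t^d}{\sqrt{1+t^{2d}}}-1\Big)t^{d-r}dt<0,\qquad \frac{d(r-1)}8\int_0^\infty\frac{t^{2d-2-r}\,dt}{(1+t^{2d})^{5/2}}>0.$$

The second is obtained after one integration by parts. The coefficient of $\beta_{d-1}^2$ in $g_{0,2d-2}$ is $\frac12\int_0^\infty t^2(1+t^{2d})^{-3/2}dt>0$.

Let $J=\{r\in\mathbb Z:\chi(r-1)=\chi(r+1)=0\}$. Taking the sum and the difference of the two conditions, we see that $r\in J$ if and only if

$$\cos r\alpha=\cos r\alpha',\qquad \sin r\alpha\,\cot\alpha=\sin r\alpha'\cot\alpha'.$$

If $\alpha+\alpha'=\pi$, then $\cot\alpha\ne0$ and $J=2\mathbb Z$. Otherwise $|\cot\alpha|\neq|\cot\alpha'|$, and

$$J=\{r:\ e^{ir\alpha}=e^{ir\alpha'}=\pm1\}.\tag{6.1}$$

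In both cases $J$ is a group.

Suppose that $\beta_r\ne0$ for some $r\notin J$, and take the least such $r$. Every monomial of weight $r$ other than $\beta_r$ contains a smaller index outside $J$, and so vanishes. Hence $g_{0,r}\neq0$ and $g_{2,r}\ne0$.

In (5.3) the first cosine is nonzero, and the second vanishes only if $r=d-1$. Since $r\notin J$, we conclude that

$$r=d-1\quad\text{and}\quad\chi(d-2)=0.\tag{6.2}$$

If $\alpha+\alpha'=\pi$, then $d-1\in J$, so no such $r$ exists. All $\beta_r$ with odd $r$ vanish, and $f$ is even.

Assume from now on that $\alpha+\alpha'\neq\pi$. The group (6.1) contains $2d$, but it contains neither $2$ nor any odd number. So it contains neither $d$ nor $d-1$. By (H), $\beta_d=b(0)$ and $\beta_{d-1}=b'(0)$ are not both zero. Thus such an $r$ exists, (6.2) holds, and $\beta_{d-1}\neq0$.

Since $\cos d\alpha=0$, the number $u=2\cos((d-1)\alpha)$ satisfies

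$$|u|=2\sin\alpha,\qquad \frac{\sin((d-2)\alpha)}{\sin\alpha}=\frac2u-u .$$

Define $u'$ in the same way from $\alpha'$. Then $|u|\neq|u'|$, and $\chi(d-2)=0$ gives $uu'=-2$.

Write $u=\eta^{-1}(1+\eta^2)$ with $\eta=e^{i(d-1)\alpha}$, so that $\eta^{2d}=1$. Since $d$ is odd, the product of $1+\gamma$ over the $d$-th roots of unity $\gamma\ne1$ is $1$. Hence $u$ is either $\pm2$ or an algebraic unit. The same is true of $u'$.

They cannot both be units, so $\{|u|,|u'|\}=\{2,1\}$. One of the angles is therefore $\pi/2$, and the other is $\pi/6$ or $5\pi/6$. It follows that

$$d\equiv3\pmod 6,\qquad J=6\mathbb Z,\qquad \chi(2d-3)\neq0.$$

The nonzero $\beta_r$ have $r\in6\mathbb Z\cup\{d-1,d\}$. The only monomial in them of weight $2d-2\equiv4\pmod 6$ is $\beta_{d-1}^2$. So $g_{0,2d-2}\ne0$, and (5.3) forces $\cos\big((2d-3)\pi/2d\big)=0$. This means $d=3$.

Finally, $g_{0,3}$ is a nonzero multiple of $\beta_3$, and $\chi(2)=2(\cos\alpha-\cos\alpha')\ne0$. By (5.3), $\beta_3=0$, so $f$ is even. ∎

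We now drop the normalization of §3.

**Theorem 6.2.** Let $f$ satisfy (H), and let $(p,n)$, $(q,n')$ be distinct excited levels. Then $\Lambda_{p,n}=\Lambda_{q,n'}$ if and only if one of the following holds.

(a) $f$ is symmetric about $(p+q)/2$, and $n=n'$.

(b) $f$ is a symmetric quartic double well, one of the levels is $(\text{minimizer},m)$, and the other is $(\text{maximizer},-2m)$, for some $m\ge1$.

*Proof:* Sufficiency was shown in §2.

Conversely, suppose the series are equal, and normalize $f$ as in §3. The constant terms give $nb'(p)=n'b'(q)$, so $p\ne q$.

Proposition 4.3 provides a chord $c$ of $p$, a chord $c'$ of $q$, and a component of $Z_c$ that is not proper and lies in $Z_{c'}$. By Lemma 4.1, $c\ne c'$. By Proposition 5.3 and Lemma 6.1, $f$ is even, and either $c'=c+D$ or $d=3$.

If $c'=c+D$, the reflection $x\mapsto-x$ shows that $c'$ is a chord of $-p$. By Lemma 4.1, $q=-p$, and so $n'=n$.

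If $d=3$, then $f$ is an even quartic with more than one real critical point, that is, a symmetric double well. The equality $nb'(p)=n'b'(q)$ then gives (a) or (b). ∎

**Theorem 6.3.** For each even $D\ge4$ there is an integer $M(D)$ with the following property. Let $f$ have degree $D$ and satisfy (H), and let $\lambda_k$ be excited. Then exactly one of the following holds as $\varepsilon\to0$.

(i) $\lambda_{k+1}-\lambda_k\sim C\varepsilon^{2m}$, with $C>0$ and $m$ an integer, $0\le m\le M(D)$.

(ii) $\lambda_{k+1}-\lambda_k=O(\varepsilon^\infty)$, and the two eigenvalues belong to levels of type (a) or (b).

In particular, (i) always holds if $f$ has no reflection symmetry. There are three excited eigenvalues within $O(\varepsilon^\infty)$ of each other if and only if $f$ is a symmetric quartic double well.

*Proof:* Everything except the bound on $m$ follows from Proposition 2.1 and Theorem 6.2.

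Normalize $f$ as in §3. By (2.3) and (2.5), the coefficients of $\Lambda_{p,n}-\Lambda_{q,n'}$ are universal elements of the Noetherian ring

$$\mathbb Q\big[\beta_2,\dots,\beta_d,\,p,q,n,n',\,1/b'(p),1/b'(q)\big].$$

The ideal they generate is generated by those of order at most some $M(D)$. If these vanish, all the coefficients vanish. ∎

**Theorem 6.4.** Under (H), the asymptotic expansion of every excited eigenvalue has radius of convergence zero.

*Proof:* Otherwise Proposition 4.3 gives a component of $Z_c$ that is not proper and lies in $Z_{c+2}$. By Proposition 5.3, $\omega^4=1$. This is false for $D\ge4$. ∎

## §7. Conclusions

The triplets found in [2] are of two kinds. Those of an asymmetric quartic split at order $\varepsilon^2$, by the amount given in Proposition 2.2; in particular one can take $M(4)=1$. Those of the symmetric quartic persist to all orders, and no other polynomial satisfying (H) has excited triplets of this kind.

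The exponent $M(D)$ cannot be chosen independent of the degree. Let $b_0$ be an odd monic polynomial of degree $d\ge4m+7$ whose zeros are simple and include $\pm1$. For small $t\ne0$ put

$$f'=b_0+t(x^2-1)^{2m+2}.$$

Then $f$ satisfies (H) and has no reflection symmetry. Through order $h^m$, the series $\nu_p$ depends only on the Taylor coefficients of $f'$ at $p$ through order $2m+1$. So $\Lambda_{1,n}-\Lambda_{-1,n}=O(h^{m+1})$.

The restrictions to excited eigenvalues, to polynomials and to one dimension cannot simply be dropped.

- The eigenvalues that tend to zero are all $O(\varepsilon^\infty)$, whatever the shape of $f$.
- A smooth asymmetric potential can have two wells with the same Taylor series.
- Let $g$ be an asymmetric quartic double well. For the potential $g(x)+y^2/2$, the eigenvalues $1$ and $1+\lambda_1(g)$ are exponentially close, although no symmetry exchanges the two minimizers.

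We have not determined the best value of $M(D)$ for $D\ge6$, nor the precise size of the gaps in case (ii) of Theorem 6.3.
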